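# Optimal Defenses against Training-Time Attacks on $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, a few points inserted into a training set can become the nearest neighbors of almost every query. We determine how many insertions a defense for $k$-Nearest Neighbors ($k$NN) can withstand. Suppose the defense must return clean points at most $c$ times as far away as the true $k$th neighbor. For $n$ training points in $\mathbb R^d$, the answer is $k+n/A_c(d)$ up to logarithmic factors, where $A_c(d)$ is the size of the largest spherical code with distances greater than $c$. This makes $c=\sqrt2$ a sharp threshold. Above it, a simple pruning rule withstands $\Omega(n/\log^2 n)$ insertions in every dimension. At or below it, $O(k)$ insertions can defeat every defense. Assuming the hardness of sparse parity with noise, the same threshold governs polynomial-time classifiers of any form. For $c=1+\varepsilon<\sqrt2$, the best of them withstands $n^{\Theta(\varepsilon^2)}$ insertions, whereas an exponential-time classifier withstands $n^{1-o(1)}$.

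## 1 Introduction

Learning systems are often trained on data to which outsiders can contribute. Nearest-neighbor methods are especially exposed, since every contributed point is stored and may later be returned as an answer.

Vartanian, Rosenbaum and Alfeld (2022) formalized insertion attacks against $k$NN and proved that an optimal attack is NP-hard to compute. Their experiments show that attacks are nevertheless effective, and increasingly so as the dimension grows. They propose dimensionality reduction as a defense, and ask whether a defense could instead work by making the attacker's computation harder. The same vulnerability appears in retrieval systems: Zhang et al. (2024) report one inserted item becoming the top answer to over 21,000 of 25,000 queries.

We ask what the best possible defense can achieve. We allow it a distortion $c\ge1$ in the distance to the neighbors, as in approximate nearest-neighbor search. Our contributions are:

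1. We show that the number of insertions a neighbor-retrieving defense can withstand is at least of order $k+n/(A_c(d)+d\ln n)$ and at most of order $k+n/A_c(d)$. For $c>\sqrt2$, our defense withstands $\Omega(n/\ln^2n)$ insertions in every dimension. It needs no trusted data and no assumption on the distribution.

2. We show that the same defense is competitive, for exact neighbors, with the best defense tailored to a given distribution.

3. We determine, up to a constant factor in the exponent, what an arbitrary polynomial-time classifier can withstand. The impossibility half assumes the hardness of sparse learning parity with noise (LPN). Under that assumption, $n^{0.01}$ insertions can force every efficient learner to $49\%$ error on data where clean $k$NN has $1\%$ error.

For a large constant $k$ and unrestricted dimension, the tolerable numbers of insertions are as follows.

| Distortion | Retrieval | Classification, polynomial time | Classification, unbounded time |
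|---|---|---|---|
| $c>\sqrt2$ | $n^{1-o(1)}$ | $n^{1-o(1)}$ | $n^{1-o(1)}$ |
| $1<c<\sqrt2$ | $O(k)$ | $n^{\Theta((c-1)^2)}$, and at most $n^{2/3+o(1)}$ | $n^{1-o(1)}$ |

Our defenses withstand computationally unbounded attackers, while the matching attacks only copy points and flip labels. Thus, in the worst case over distributions, limiting the attacker's computation changes none of these entries.

Section 2 defines the model. Section 3 gives the impossibility results and Section 4 the defenses. We review related work in Section 5 and list open problems in Section 6. Longer proofs are in the appendix.

## 2 Problem Setup

### 2.1 Learner Model

Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$. The training set $\mathcal D$ consists of $n\ge\max(k,3)$ independent samples from $P$, which we call *clean*. Sets of points are multisets whose elements keep their identities, and distances are Euclidean.

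Write $r_j(q,X)$ for the $j$th smallest distance from $q$ to a set $X$. A point $x$ is *$c$-valid* for a query $q$ if $x$ is clean and
$$\|q-x\|\le c\,r_k(q,\mathcal D).$$

### 2.2 Threat Model

The *target pool* $\mathcal T$ consists of $n$ further independent samples from $P$. The attacker knows $P$, $\mathcal D$, $\mathcal T$ and the defense, but not the defender's random coins. It inserts a set $\Delta$ of at most $b$ *poisoned* points, where $b\ge1$, with arbitrary locations and labels.

The defender knows $n$, $k$ and $b$, and receives $S=\mathcal D\cup\Delta$ in random order. It is then given $q$, where $(q,y)$ is a uniformly random member of $\mathcal T$. The attacks in Section 3 ignore $\mathcal T$, so they apply equally to unseen queries. We consider two tasks.

**Retrieval.** The defense returns at most $k$ elements of $S$. Its *$c$-loss* is
$$1-\tfrac1k\,\mathbb E\,[\text{number of returned points that are $c$-valid for }q].$$

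**Classification.** Here $k$ is a fixed odd number, and the defense is any algorithm that predicts $y$ from $S$ and $q$. We compare its error with
$$\mathrm{err}_c(P)=\Pr[\text{some $k$ points that are $c$-valid for $q$ have majority label}\ne y].$$
Thus $\mathrm{err}_1$ is the error of clean $k$NN with ties broken unfavorably. Likewise, $\mathrm{err}_c$ is the error that can be guaranteed on clean data from a $c$-approximate neighbor search.

Call an exponent $\rho\in[0,1]$ *attainable* if, for every odd $k$ and every $\delta>0$, some polynomial-time algorithm has error at most $\mathrm{err}_c(P)+\delta$ for all large $n$, all $d$ and $P$, and all attackers with $b\le n^\rho$. Let $\rho(c)$ be the supremum of the attainable exponents. A retrieval defense with $c$-loss $\delta/k$ achieves this error by a majority vote.

### 2.3 Geometric View

As Vartanian et al. observe, an inserted point influences a query when it falls in a certain ball around that query. We therefore need to know how deeply balls can overlap.

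Let $A_c(d)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $c$. In particular, $A_1(d)$ is the strict kissing number. For fixed $1\le c<\sqrt2$, standard volume bounds give $A_c(d)=2^{\Theta(d)}$. By Rankin (1955),
$$A_{\sqrt2}(d)=d+1,\qquad A_c(d)\le \frac{c^2}{c^2-2}\quad\text{for }c>\sqrt2. \tag{1}$$

**Lemma 1.** *Let $c\ge1$. Suppose closed balls with centers $q_i$ and radii $r_i$ satisfy $\|q_i-q_j\|>c\max(r_i,r_j)$ for $i\neq j$. Then no point lies in more than $A_c(d)$ of them.*

*Proof.* Suppose the origin lies in two of the balls, with centers $v,v'$ and $\|v\|\ge\|v'\|$. Then $\|v-v'\|>c\|v\|$, so $v'\ne0$. The point $v'$ lies on the segment from $0$ to $\|v\|v'/\|v'\|$. Distance from $v$ is convex along this segment and is at most $c\|v\|$ at $0$. It must therefore exceed $c\|v\|$ at the other end. Hence $v/\|v\|$ and $v'/\|v'\|$ are more than $c$ apart. ∎

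## 3 Proof of Hardness

All our attacks have one form. To *clone* a set $F\subseteq\mathcal D$ is to insert $(x,-y)$ for every $(x,y)\in F$.

### 3.1 Retrieval

**Lemma 2.** *Suppose the labels are fair coins independent of the locations, and the attacker clones a set $F$ chosen from the locations alone. Then every retrieval defense returns at most $k/2$ elements of $F$ in expectation.*

*Proof.* Condition on all locations, on $S$, on $q$, and on which elements of $S$ form the pairs of an original and its clone. Each member of a pair is equally likely to be the original. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all $c\ge1$ and $b\ge C(k+n/A_c(d))$, some distribution on $\mathbb R^d\times\{\pm1\}$ and some cloning attack force every retrieval defense to have $c$-loss greater than $1/3$.*

*Proof.* Let the labels be fair coins. If $b\ge n$, clone all of $\mathcal D$ and apply Lemma 2. So assume $b<n$, and put $A=A_c(d)$.

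Place $G=\lceil100n/(kA)\rceil$ *centers* at pairwise distances greater than $c+2$. On the unit sphere about each center, place $A$ *satellites* at pairwise distances greater than $c$. Give each center mass $40k/n$. The total mass $\lambda$ of the centers satisfies $\lambda n\le40k+4000n/A$. With $C=160000$ we have $b\ge40\lambda n$, and hence $\lambda<1/40$. Spread the remaining mass evenly over the satellites, so that each has mass at most $k/(100n)$.

The attacker clones all training points at centers if there are at most $b$ of them, and otherwise does nothing. Consider three events:

- There are more than $b$ such points. This has probability at most $1/40$ by Markov's inequality.
- The query is a center. This has probability at most $1/40$.
- The query is a satellite whose center holds fewer than $k$ training points. This has probability at most $40k/(39k)^2<0.03$ by Chebyshev's inequality.

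Outside these events $r_k(q,\mathcal D)\le1$. Every valid point then either has been cloned or lies at $q$ itself. By Lemma 2, the defense returns at most $k/2$ points of the first kind in expectation. There are at most $k/100$ of the second kind in expectation. The loss is therefore at least $1-0.08-0.5-0.01>1/3$. ∎

By (1), $O(k)$ insertions suffice when $c\le\sqrt2$ and $d\ge n$. For fixed $c<\sqrt2$, dimension $O(\log n)$ is enough.

### 3.2 Classification

A classifier need not identify any neighbors, and it can use labels to test which points are trustworthy. We show that this testing is computationally hard.

Let $s\in\{\pm1\}^H$ be a uniformly random secret. A *clause* $Q$ is a $t$-tuple of literals $\pm s_i$ on distinct variables, and $Q(s)$ is the product of their values. We use the usual form of an assumption going back to Feige (2002) and Alekhnovich (2003); see also Applebaum et al. (2010).

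**Assumption (sparse LPN).** *Fix $t\ge3$, $\eta\in(0,1/2)$ and $\gamma>0$. Draw $\lfloor H^{t/2-\gamma}\rfloor$ independent uniform clauses. Label each by $Q(s)$, flipped independently with probability $\eta$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing this sample from one with independent uniform labels.*

**Theorem 2.** *Assume sparse LPN.*

*(a) If $j\ge1$ is an integer and $c^{-2}>1-1/(2\sqrt j)$, then $\rho(c)\le2/(2j+1)$. In particular, $\rho(c)\le2/3$ for $c<\sqrt2$, and $\rho(1+\varepsilon)=O(\varepsilon^2)$.*

*(b) For every $\beta>0$ and every sufficiently large odd $k$, there is a family of distributions in dimension $O(\log n)$, each with $\mathrm{err}_1\le\beta$, and a cloning attack of size at most $n^\beta$, such that every polynomial-time classifier has error at least $1/2-o(1)$ on some member of the family.*

The case $j=1$ shows where $\sqrt2$ comes from. Place each literal at its own standard basis vector, labeled by its value. Place each three-literal clause at the sum of its literals. A typical query clause is at distance $\sqrt2$ from its own literals and at distance at least $2$ from all other training points. Clean $k$NN therefore takes the majority of three literals, which is correlated with their parity. Cloning the few training points at literals erases the secret and leaves an instance of sparse LPN. Appendix A.1 has the full proof.

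## 4 Proposed Methods

### 4.1 Defending Retrieval

Our first method is to **P**robe **R**andomly and **U**proot **NE**ighbors (`PRUNE`). The defender first draws a random priority order on $S$. The *ranking* of a set by $q$ lists it by increasing distance from $q$, with ties broken by priority.

> **Algorithm 1:** `PRUNE`
>
> **Input:** $S$, $k$, $b$, and a parameter $p\in(0,1/8]$.
>
> 1. Put each point of $S$ independently in the probe set $V$ with probability $p$, and otherwise in $R$.
> 2. Let $T=\lceil b/(pk)\rceil$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and set $K\leftarrow R$.
> 3. If $V\ne\emptyset$, repeat $\tau$ times: draw $v\in V$ uniformly, and delete the first $2k$ points in the ranking of $K$ by $v$ (all of $K$, if fewer remain).
>
> **Output:** the kept set $K$ and the deleted set $F=R\setminus K$. Answer a query with the first $k$ points in its ranking of $K$.

The algorithm does not use labels and does not depend on $c$. It satisfies $|F|\le f$, where $f=2b/p$.

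**Theorem 3.** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that* `PRUNE` *with $p=\delta/8$ has $c$-loss at most $\delta$, for every distribution, attacker and $c\ge1$, whenever*
$$b\le\kappa\Big(k+\frac{n}{A_c(d)+d\ln n}\Big).$$
*For every $c>\sqrt2$ there is also $\kappa'=\kappa'(c,\delta)>0$ such that a random projection followed by* `PRUNE` *has $c$-loss at most $\delta$ in every dimension whenever $b\le\kappa' n/\ln^2n$.*

For fixed $c<\sqrt2$, this matches Theorem 1 up to a constant once $d$ exceeds a suitable multiple of $\log\log n$. For all $c\le\sqrt2$ the gap is $O(\log n)$, and for fixed $c>\sqrt2$ it is $O(\log^2n)$.

The proof has two parts. First, a poisoned point can be deleted only once. Most rounds therefore encounter little poison, and so does a query posed after a random number of rounds. This converts the attacker's insertions into deletions. Second, no small set of deletions does much harm. If a deleted point serves many queries, Lemma 1 forces those queries to be close to one another, and then other training points are close to them as well.

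The first part also yields a guarantee for each individual distribution. Let $\mu$ be a distribution on $\mathbb R^d$ under which distance ties have probability zero. Let $\mathrm{opt}(\mu,b)$ be the least $1$-loss that a defense knowing $\mu$ can guarantee over all $P$ with marginal $\mu$ and all attackers with budget $b$.

**Theorem 4.** *For every $p\in(0,1/8]$ there is $\kappa>0$ such that, if $b\le\kappa n/(d\ln n)$, then* `PRUNE` *has $1$-loss at most $6p+6\,\mathrm{opt}(\mu,b)/p$ on every $P$ with marginal $\mu$.*

So within this budget, `PRUNE` recovers nearly all exact neighbors whenever any defense can guarantee to do so.

### 4.2 Defending Classification

For $c<\sqrt2$, some deleted points may be indispensable. Our second method, **G**reedy **R**anking **A**nd **F**itting of **T**ables (`GRAFT`), uses the labels of the probes to decide which ones to put back. It groups the queries into few *types*, so that this decision can be made separately for each type.

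> **Algorithm 2:** `GRAFT`
>
> **Input:** $S$, $k$, $b$, $p$, and an accuracy $\xi\in(0,1/20]$.
>
> 1. Project randomly to dimension $O(\xi^{-2}\ln n)$. Run `PRUNE` to obtain $V$, $K$ and $F$.
> 2. Define the type of a point $q$ as follows. (If $F=\emptyset$, there is a single type.)
>    - Let $z_0$ be first in the ranking of $F$ by $q$, and let $r=\|q-z_0\|$. For $z\in F$, let $u_z$ be the unit vector along $z-z_0$, or $0$ if $z-z_0=0$.
>    - Set $w\leftarrow0$. While some $z\in F$ and $\sigma=\pm1$ satisfy $\sigma\langle q-z_0-rw,u_z\rangle>\xi r$, take the first such pair and set $w\leftarrow w+\sigma\xi u_z$.
>    - The type is the ordering of $F$ by $e(z)=r^2+\|z-z_0\|^2-2r\langle w,z-z_0\rangle$, with ties broken by priority.
> 3. For each type occurring in $V$, choose $J\subseteq F$ with $|J|\le k$ so that $k$NN on $K\cup J$ makes the fewest errors on the probes of that type. For other types, let $J=\emptyset$.
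>
> **Output:** classify a query by $k$NN on $K\cup J$, using the set $J$ of its type.

**Theorem 5.** *Fix an odd $k$ and $\delta\in(0,1)$.*

*(a) There is an absolute constant $\alpha>0$ such that, for every fixed $\varepsilon\in(0,1]$,* `GRAFT` *with suitable parameters runs in polynomial time and has error at most $\mathrm{err}_{1+\varepsilon}(P)+\delta$ whenever $n$ is large and $b\le n^{\alpha\varepsilon^2}$.*

*(b) An exponential-time variant has error at most $\mathrm{err}_1(P)+\delta$ whenever $b\le\kappa n/(d\ln n)$, for some $\kappa=\kappa(k,\delta)>0$. After a random projection, it has error at most $\mathrm{err}_c(P)+\delta$ for any fixed $c>1$ whenever $b\le\kappa(k,\delta,c)\,n/\ln^2n$.*

Theorem 3 gives $\rho(c)=1$ for $c>\sqrt2$. Under sparse LPN, Theorems 2 and 5 give $\rho(c)\le2/3$ and $\rho(c)=\Theta((c-1)^2)$ for $1<c<\sqrt2$. Theorem 5(b) shows that this drop is purely computational.

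## 5 Related Work

Vartanian et al. (2022) study the attacker's optimization problem for insertions, and Centurion et al. (2023) study it for label flips. On the defense side, Jia et al. (2022) certify $k$NN through its vote margin, which covers at most about $k/2$ poisoned points. Partition-based defenses (Levine and Feizi, 2021) cover larger budgets, but each base learner then sees only $O(n/b)$ points. Hanneke et al. (2022) treat targeted poisoning for classes of finite VC dimension. Mahloujifar and Mahmoody (2019) limit the benefit of computational hardness in a general tampering model.

Points that are neighbors of many queries are called hubs (Radovanović et al., 2010). Adversarial hubs and filters against them are studied by Zhang et al. (2024), Habler et al. (2026), Li et al. (2026), and Pathak and Sharma (2026). The method closest to `PRUNE` is that of Li et al., who remove vectors retrieved unusually often by probes drawn from the database. `PRUNE` differs in deleting sequentially and stopping at a random time. We know of no earlier distribution-free guarantee for such a filter.

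The fact that a point lies in a bounded number of nearest-neighbor balls is due to Stone (1977), and Miller et al. (1997) state it with the kissing number. It underlies the case $c=1$ of Theorem 3. Our Lemma 7 uses the Besicovitch selection procedure, whose relation to packings is analyzed by Füredi and Loeb (1994).

The reductions in Theorem 2 follow the approach of Daniely, Linial and Shalev-Shwartz (2013) and Daniely (2016) for halfspaces. The low-degree approximation of parity in part (b) appears in Daniely (2016) and goes back to Aspnes et al. (1994). The greedy approximation in `GRAFT` is the perceptron form of Maurey's sparsification argument.

## 6 Conclusions

We determined, up to logarithmic factors, how many insertions a nearest-neighbor retrieval defense can withstand. The exponential dependence on dimension disappears exactly when the allowed distortion reaches $\sqrt2$, and beyond $\sqrt2$ the dimension no longer matters. Under sparse LPN, efficient classifiers face the same threshold. Our results are asymptotic, and we have not optimized the constants or run experiments.

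Three questions remain open.

1. For $c>\sqrt2$, can a constant fraction of insertions be withstood in every dimension? Our proof gives this only when $\Delta$ is independent of $\mathcal D$ and $\mathcal T$.
2. What is the exact value of $\rho(c)$? In particular, is it $2/3$ just below $\sqrt2$?
3. Theorem 2 needs $k$ to be a large constant. Where is the threshold for classification when $k=1$?

## Appendix A: Additional Proofs

We use three standard facts.

- **Projection** (Johnson–Lindenstrauss; see Achlioptas, 2003). A scaled random sign matrix with $O(\xi^{-2}\ln N)$ rows preserves the lengths of $N$ given vectors within factors $1\pm\xi$, with probability at least $1-1/N$.
- **Sign patterns.** Any $N$ affine functions on $\mathbb R^m$ have at most $(2N+1)^m$ joint sign patterns in $\{-,0,+\}^N$.
- **Subsets.** For $0<x\le N$, a set of $N$ elements has at most $(eN/x)^x$ subsets of size at most $x$.

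### A.1 Proof of Theorem 2

Fix $t\ge3$, a noise rate $\eta$, and $\nu\in(2/t,1]$. Put $H=\lceil n^\nu\rceil$. Then $n+1\le H^{t/2-\gamma}$ for some $\gamma>0$ and all large $n$, so the assumption applies to $n+1$ clauses.

A *voting scheme* has $W$ *hubs*, where $W\to\infty$ and $W=o(n)$. The secret determines a sign $s(z)$ for each hub $z$. Each clause $Q$ has a list $L(Q)$ of $\ell$ distinct hubs, where $\ell\ge3$ is an odd constant. Hubs and clauses are placed in a Euclidean space. The lists and the placement do not depend on $s$. We require the following, for constants $\chi=\pm1$, $\theta$ and $0<a<a'$.

- **(V1)** For every $s$, the majority of $s(z)$ over $z\in L(Q)$ differs from $\chi Q(s)$ for at most a $\theta$ fraction of clauses.
- **(V2)** With probability $1-o(1)$, a random clause is at distance $a$ from the hubs on its list, and at distance at least $a'$ from all other hubs and from $n$ other random clauses.

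**Lemma 3.** *Take a voting scheme, $1\le c<a'/a$, and a sufficiently large odd $k$. There are distributions $P_s$ in dimension $O(\log n)$ with $\mathrm{err}_c(P_s)\le\theta+2\eta+o(1)$, and a cloning attack of size at most $kW$, with the following property. Under sparse LPN, every polynomial-time classifier has error at least $1/2-o(1)$ on average over $s$.*

*Proof.* There are $\mathrm{poly}(n)$ hubs and clauses. Project them to dimension $O(\log n)$ and round the coordinates, with distortion small enough that the far distances in (V2) remain more than $c$ times the near ones. This embedding is fixed independently of $s$.

Under $P_s$, each hub $z$ has mass $k/((\ell-\frac12)n)$ and label $s(z)$. The remaining mass, which is $1-o(1)$, is uniform on the clauses. A clause has label $\chi Q(s)$, flipped with probability $\eta$.

*Clean error.* Let the query be a clause $Q$. If $k$ is large, Chebyshev's inequality shows that, with probability at least $1-\eta$, every hub in $L(Q)$ holds at least $k/\ell$ and fewer than $k/(\ell-1)$ training points. The listed hubs then hold at least $k$ points in total. By (V2), all $c$-valid points lie at listed hubs. At most $(\ell-1)/2$ of these hubs have the minority sign, and together they hold fewer than $k/2$ points. So any $k$ valid points vote for the majority sign. Now (V1) gives the bound on $\mathrm{err}_c$.

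*Error under attack.* With probability $1-o(1)$, at most $kW$ training points lie at hubs. In that case the attacker clones all of them, and otherwise it does nothing.

Given $n+1$ labeled clauses, a distinguisher multiplies their labels by $\chi$ and simulates the $n$ draws from $P_s$. When a draw is a clause, it uses the next labeled clause. When a draw is a hub, it adds that hub once with each label, which requires no knowledge of $s$. It runs the classifier with the last clause as the query, and accepts if the prediction equals that clause's label.

With uniform labels, it accepts with probability exactly $1/2$. With noisy parity labels, the simulation is within total variation distance $o(1)$ of the real experiment. The assumption therefore bounds the classifier's accuracy by $1/2+o(1)$. ∎

*Proof of Theorem 2(a).* Let $t=2j+1$. The hubs are the $2H$ literals, signed by their values, and $L(Q)$ consists of the literals of $Q$.

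Let $x$ be uniform in $\{\pm1\}^t$. The average of $\mathrm{Maj}(x)x_1$ over $x_1$ is $1$ if the other coordinates are balanced, and $0$ otherwise. Hence
$$\mathbb E\Big[\mathrm{Maj}(x)\prod_i x_i\Big]=(-1)^j\binom{2j}{j}4^{-j}.$$
So (V1) holds with $\chi=(-1)^j$ and a constant $\theta<1/2$. Choose $\eta$ with $\theta+2\eta<1/2$.

Take orthonormal vectors $e_z,e_Q$ indexed by hubs and clauses. Place
$$z\ \text{ at }\ \sqrt j\,e_z,\qquad Q\ \text{ at }\ \sum_{z\in L(Q)}e_z+\sqrt{j-1}\,e_Q.$$
The squared distance from $Q$ is:

- $(\sqrt j-1)^2+2j+(j-1)=4j-2\sqrt j$ to a listed hub;
- $j+(2j+1)+(j-1)=4j$ to any other hub;
- at least $2(j+1)+2(j-1)=4j$ to a clause sharing at most $j$ literals with $Q$.

One of $n$ random clauses shares more than $j$ literals with $Q$ with probability $O(n/H^{j+1})=o(1)$. So (V2) holds with $(a/a')^2=1-1/(2\sqrt j)$.

By Lemma 3, $O(n^\nu)$ insertions force an error exceeding $\mathrm{err}_c$ by a constant. Letting $\nu$ decrease to $2/t$ gives $\rho(c)\le2/(2j+1)$. The two special cases follow by taking $j=1$ and, for $\varepsilon\le1/4$, $j=\lfloor1/(16\varepsilon^2)\rfloor$. ∎

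*Proof of Theorem 2(b).* We may assume $\beta<1$. Let $\eta=\beta/4$, let $t$ be odd, and put $\nu=3/t$ and $w=\lceil\sqrt{2t\ln(2/\eta)}\rceil$. Let $X$ be the sum of the literal values of a clause, and consider
$$\Phi=\prod_{i\text{ even},\ |i|\le w}(X-i).$$
The integer $X$ is odd. Within the range $|X|\le w$, increasing $X$ by $2$ flips both the sign of $\Phi$ and the product of the literals. So on this range $\operatorname{sign}\Phi=\chi Q(s)$ for a fixed sign $\chi$. By Hoeffding's inequality, the range has probability at least $1-\eta$.

Write each factor as a sum of $t$ literals and $|i|$ constants $\pm1$, and expand without cancellation. This expresses $\Phi$ as a sum of $\ell=\prod_i(t+|i|)$ signed monomials of degree at most $w+1$, and $\ell$ is odd.

Let a hub be a pair consisting of a position in $\{1,\dots,\ell\}$ and such a signed monomial. Its sign is the value of the monomial. Let $L(Q)$ list the terms of the expansion. Then (V1) holds with $\theta=\eta$, and $W=O(H^{w+1})=O(n^{3(w+1)/t})$. Choose $t$ so large that $3(w+1)/t<\beta$.

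Place $z$ at $e_z$, and place $Q$ at $\sum_{z\in L(Q)}e_z+\sqrt{\ell+1}\,e_Q$. The squared distance from $Q$ is $2\ell$ to a listed hub, and at least $2\ell+2$ to every other hub or clause. The query repeats a training clause with probability $O(n/H^t)=o(1)$. So (V2) holds, and Lemma 3 with $c=1$ finishes the proof. ∎

### A.2 Proofs of Theorems 3 and 4

Given a sample $X$ of $m\le n$ clean points, let $X'$ be a uniformly random $m$-subset of $\mathcal T$. It is used only in the analysis. For any function $g$ produced by the attacker and defender,
$$\mathbb E\,g(q,y)=\frac1m\,\mathbb E\sum_{x\in X'}g(x).$$
We compare $X$ with $X'$ by the following standard symmetrization bounds.

**Lemma 4.** *Let $X,X'$ be independent i.i.d. samples of size $m$ from one distribution. Let $\mathcal G$ be a family of $[0,1]$-valued functions that depends on them only through the multiset $X\cup X'$, and has at most $M$ restrictions to it. Then*
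$$\mathbb E\max_{g\in\mathcal G}\Big(\sum_{X'}g-2\sum_Xg\Big)\le3\ln M,\qquad \mathbb E\max_{g\in\mathcal G}\Big|\sum_{X'}g-\sum_Xg\Big|\le\sqrt{2m\ln(2M)}.$$

*Proof.* Pair up the two samples and swap each pair by a fair coin. This changes neither their distribution nor $\mathcal G$. For $a,a'\in[0,1]$,
$$\tfrac12\big(e^{(a-2a')/3}+e^{(a'-2a)/3}\big)\le1,$$
because the left side is convex and the inequality holds at the four corners. So for each $g$, the average over the swaps of $\exp\big(\frac13(\sum_{X'}g-2\sum_Xg)\big)$ is at most $1$. Summing over the $M$ restrictions and applying Jensen's inequality gives the first bound. The second is the usual maximal inequality for $2M$ Rademacher sums with coefficients in $[-1,1]$. ∎

The attacker sees the probes and could try to hide from them. The next lemma limits its freedom to do so.

**Lemma 5.** *Fix at most $n$ clean points with their priority order, and at most $2n$ queries. Add at most $b\le n$ numbered points with arbitrary locations and priorities. The resulting priority order and the rankings by all the queries jointly take at most $\exp(O(bd\ln n))$ values.*

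*Proof.* Each difference $\|q-z\|^2-\|q-z'\|^2$ is affine in the variables $(z,\|z\|^2)$ of the added points. There are at most $(d+1)b$ variables and $8n^3$ differences, so the sign-pattern bound applies. There are at most $(b+1)(2n)^b$ choices for the number of added points and their priorities. ∎

For the output $K$ of `PRUNE`, let $\pi(q)$ be the number of poisoned points that precede the $k$th clean point in the ranking of $K$ by $q$. If $K$ has fewer than $k$ clean points, count all its poisoned points. Put $g(q)=\min(1,\pi(q)/k)$. At most $kg(q)$ of the returned points are poisoned.

**Lemma 6 (little poison is returned).** *For every $p$ there is $\kappa>0$ such that $b\le\kappa n/(d\ln n)$ implies $\mathbb E\,g(q)\le5p$.*

*Proof.* Imagine running all $T$ rounds, and let $g_i$ be the function $g$ after $i$ rounds. If round $i+1$ uses the probe $v$, it deletes at least $\min(\pi(v),k)=kg_i(v)$ poisoned points. Indeed, fewer than $k$ clean points precede the poisoned points counted by $\pi(v)$. At most $b$ poisoned points are deleted in all. So, given $S$ and $V$,
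$$\mathbb E\sum_{v\in V}g_\tau(v)\le\frac{b}{kT}|V|\le p|V|. \tag{2}$$

Now condition only on which clean indices go to $V$, on the priority order of the clean points, and on $R\cap\mathcal D$. Then $X=V\cap\mathcal D$ is an i.i.d. sample independent of $\mathcal T$. Its size $m$ is at least $pn/2$, except with probability $e^{-pn/8}$. For small $\kappa$ this gives $m\ge b$, and so $|V|\le2m$.

Let $\mathcal G$ contain every function $g$ that can arise from the fixed set $R\cap\mathcal D$, some poisoned points, and a deleted set of size at most $f$. On $X\cup X'$, such a function is determined by the rankings and the deleted set. By Lemma 5,
$$\ln M\le O(bd\ln n)+f\ln(2en/f)=O(p^{-1}bd\ln n).$$
Lemma 4 and (2) now give
$$\mathbb E\,g(q)\le4p+\frac{6\ln M}{pn}+e^{-pn/8}.$$
Since $b\ge1$ forces $n\ge1/\kappa$, the last two terms total at most $p$ when $\kappa$ is small. ∎

If $\Delta$ is independent of $\mathcal D$ and $\mathcal T$, we can also condition on $\Delta$ and its coins and priorities. Lemma 5 is then unnecessary, and the term $d\ln n$ drops out of Theorem 3.

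Next we bound the harm done by deletions. Let $j=\lceil pk\rceil$. For $F\subseteq X$ with $|F|\ge j$, let $B_F(q)$ be the closed ball about $q$ of radius $c\,r_j(q,F)$. Say that $F$ *exposes* $q$ if $|F|\ge j$ and $B_F(q)$ contains fewer than $k$ points of $X\setminus F$.

**Lemma 7 (few queries are exposed).** *Let $X$ be an i.i.d. sample from $P$ of size $m\le n$, independent of $\mathcal T$. Let $F\subseteq X$ have size at most $f$; it may depend arbitrarily on $X$ and $\mathcal T$. If $u=A_c(d)f/m\le1$, then*
$$\Pr[F\text{ exposes }q]\le4u/p+6u\ln(2e/u).$$

*Proof.* Write $A=A_c(d)$. Go through the exposed points of $X'$ in decreasing order of $r_j(\cdot,F)$. Select a point unless it lies in $B_F(x)$ for a previously selected $x$. Let $U$ be the union of the balls $B_F(x)$ over the selected points. Then $U$ contains every exposed point of $X'$.

The smaller balls of radius $r_j(x,F)$ about the selected points satisfy the hypothesis of Lemma 1. Each contains at least $j$ points of $F$, and each point of $F$ lies in at most $A$ of them. So at most $Af/j$ points are selected. Since these points are exposed,
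$$|U\cap X|\le f+kAf/j\le2Af/p.$$

The set $U$ is determined by two subsets of $X\cup X'$, namely $F$ and the selected points, each of size at most $Af$. Apply Lemma 4 to the indicators of all sets determined in this way. There are $M\le(2e/u)^{2Af}$ of them, so
$$\mathbb E\,|U\cap X'|\le4Af/p+6Af\ln(2e/u).$$
Dividing by $m$ proves the lemma. ∎

*Proof of Theorem 3.* Let $N(q)$ be the first $k$ points in the ranking of $\mathcal D$ by $q$. The split into $V$ and $R$ is independent of $N(q)$, so $\mathbb E|N(q)\cap V|=pk$. If $K$ contains $Y$ valid points, then `PRUNE` returns at least
$$\min(k,Y)-kg(q) \tag{3}$$
valid points. We always have
$$Y\ge k-|N(q)\cap V|-|N(q)\cap F|. \tag{4}$$

If $b\le pk$, then $F=\emptyset$ and $g\le p$, so the loss is at most $2p$. Otherwise, taking $\kappa\le p/2$, the hypothesis gives $b\le2\kappa n/(A_c(d)+d\ln n)$. Lemma 6 then applies when $\kappa$ is small.

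Condition on which clean indices go to $R$, and apply Lemma 7 to $X=R\cap\mathcal D$ and its subset $F\cap\mathcal D$. Except with probability $e^{-n/4}$, we have $|X|\ge n/2$ and hence $u\le8\kappa/p$. So for small $\kappa$, the query is exposed with probability at most $p$.

Suppose $q$ is not exposed. If $|N(q)\cap F|\ge j$, then $r_j(q,F\cap\mathcal D)\le r_k(q,\mathcal D)$, and so $Y\ge k$. Otherwise $|N(q)\cap F|<pk$, and we use (4). By (3), the loss is at most $5p+p+p+p=\delta$.

For the second statement, choose $\sqrt2<c'<c$ and $\xi>0$ with $c'(1+\xi)/(1-\xi)\le c$. Project to dimension $O(\xi^{-2}\ln n)$. Given the projection, the projected samples are i.i.d., so the first statement applies with $c'$ and $\delta/2$. By (1), its hypothesis holds when $b\le\kappa'n/\ln^2n$. With probability at least $1-1/n\ge1-\delta/2$, the projection preserves all distances from $q$ to $\mathcal D$ within factors $1\pm\xi$. Every point that is $c'$-valid after projection is then $c$-valid before it. ∎

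*Proof of Theorem 4.* Define
$$h(b)=\mathbb E\max_{F'\subseteq\mathcal D,\ |F'|\le b}\ \frac1{nk}\sum_{x\in\mathcal T}|N(x)\cap F'|.$$
This depends on $P$ only through $\mu$. Take fair-coin labels and let the attacker clone a maximizing set $F'$. Condition as in Lemma 2, and consider the pairs that arise from $N(q)\cap F'$. Any returned member of such a pair is valid with probability $1/2$. Outside these pairs there are only $k-|N(q)\cap F'|$ valid points. Since at most $k$ points are returned, the expected number of valid ones is at most $k-|N(q)\cap F'|/2$. Hence $\mathrm{opt}(\mu,b)\ge h(b)/2$.

On the other hand, the clean points deleted by `PRUNE` can be split into $\lceil2/p\rceil\le3/p$ sets of size at most $b$. So $\mathbb E|N(q)\cap F|\le3kh(b)/p$. By (3), (4) and Lemma 6, the loss is at most $6p+3h(b)/p$. ∎

### A.3 Proof of Theorem 5

Take $p=\delta/(12k)$. Call $q$ *good* if $g(q)=0$ and $N(q)\cap V=\emptyset$. Under the hypotheses of the theorem, Lemma 6 shows that $q$ is good with probability at least $1-6pk=1-\delta/2$. For a good query, all of $N(q)$ lies in $K\cup F$. Moreover, for every clean set $J\subseteq F$, the first $k$ points in the ranking of $K\cup J$ are clean.

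Both parts choose a classifier $\hat h$ from a list of candidates by minimizing the number of errors on $V$. Suppose that, given $R\cap\mathcal D$ and its priority order, the candidates arising from all possible attacks and runs have at most $M$ restrictions to any $2n$ points.

Let $h^*$ be any candidate, possibly chosen with knowledge of which points are clean. On $V\cap\mathcal D$, the classifier $\hat h$ makes at most $b$ more errors than $h^*$. Condition as in Lemma 6, and apply the second bound of Lemma 4 to the error indicators. This gives
$$\Pr[\hat h(q)\ne y]\le\Pr[h^*(q)\ne y]+\frac{2b}{pn}+4\sqrt{\frac{\ln(2M)}{pn}}+e^{-pn/8}. \tag{5}$$

*Part (b).* The candidates are $k$NN on $K\cup J$, for all $J\subseteq F$. Let $h^*$ use $J=F\cap\mathcal D$. On good queries it agrees with clean $k$NN, so its error is at most $\mathrm{err}_1+\delta/2$.

The restriction of a candidate is determined by the rankings, the poisoned labels, $F$ and $J$. By Lemma 5, $\ln M=O(p^{-1}bd\ln n)$. For small $\kappa$, the last three terms of (5) total at most $\delta/2$. The statement for $c>1$ follows by projecting first, as in Theorem 3.

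*Part (a).* Take $\xi=\varepsilon/20$, and work in the projected space, where $d=O(\xi^{-2}\ln n)$. A candidate is given by a table that assigns to each type a set $J\subseteq F$ with $|J|\le k$. Step 3 of `GRAFT` minimizes the number of errors on $V$ over all tables.

*There are few types.* Each update of $w$ decreases $\|q-z_0-rw\|^2$ by more than $\xi^2r^2$, starting from $r^2$. So there are at most $\xi^{-2}$ updates, and none if $r=0$. There are therefore at most $f(2f+1)^{1/\xi^2}$ choices for $z_0$ and the sequence of updates. Given these, each difference $e(z)-e(z')$ is affine in the single number $r$, which leaves at most $f^2$ orderings. So there are $f^{O(1/\xi^2)}$ types. A type can be computed in polynomial time, and Step 3 tries at most $(f+1)^k$ sets for each of at most $|V|$ types. Hence `GRAFT` runs in polynomial time.

*Some table is accurate.* For $z\in F$ we have $r\le\|q-z\|$ and $\|z-z_0\|\le2\|q-z\|$. When the updates stop,
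$$\big|e(z)-\|q-z\|^2\big|=2\,\big|\langle q-z_0-rw,\,z-z_0\rangle\big|\le2\xi r\|z-z_0\|\le4\xi\|q-z\|^2. \tag{6}$$
Let $h^*$ assign to each type the first $k$ clean points of that ordering, or all of them if there are fewer.

Let $q$ be good, and suppose $i$ points of $N(q)$ lie in $F$. By (6), the first $i$ clean points in the type of $q$ are within distance
$$\sqrt{\frac{1+4\xi}{1-4\xi}}\;r_k(q,\mathcal D)$$
of $q$. The other $k-i$ points of $N(q)$ lie in $K$. So the $k$ points that vote in $h^*$ are clean and lie within this distance.

Except with probability $1/n$, undoing the projection costs a further factor of at most $(1+\xi)/(1-\xi)$. The product of the two factors is at most $1+20\xi=1+\varepsilon$. Thus $h^*$ has error at most $\mathrm{err}_{1+\varepsilon}+\delta/2+1/n$.

*There are few candidates.* Once $z_0$ is known, the type of $q$ is determined by the outcomes of $f^{O(1/\xi^2)}$ tests. There is one test for each sequence of updates together with a possible next update or a comparison of two values $e(z)$.

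Every test is the sign of $\phi(q)+a\|q-z_0\|$ for an affine function $\phi$ and a real number $a$. This sign is determined by the signs of
$$\phi(q),\qquad a\|q-z_0\|^2,\qquad\phi(q)^2-a^2\|q-z_0\|^2.$$
These are polynomials of degree at most two in $q$. On $2n$ points, such polynomials have at most $(4n+1)^{(d+1)^2}$ sign patterns.

The restriction of a candidate is determined by these patterns, the data counted in Lemma 5, the poisoned labels, $F$, and the table. The table has at most $(f+1)^k$ choices per type. Hence
$$\ln M\le k\,f^{O(1/\xi^2)}\,d^2\ln n.$$
If $b\le n^{\alpha\varepsilon^2}$ for a small enough absolute constant $\alpha$, this is $o(n)$. The last three terms of (5) are then $o(1)$, which completes the proof. ∎
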